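# On Local Overidentification, Testability and Efficiency with Nonunique Bridge Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Xie (2025) state that the negative control model and the long-term causal inference model are locally just identified exactly when the adjoint of a conditional expectation operator is injective. They also give efficiency bounds for operators that need not be bijective. Their arguments linearize around one bridge function. This paper solves the same problems without uniqueness of the bridge function, and the answers change. Let $a$ and $b$ be the dimensions of the null spaces of the operator and its adjoint, at each value of the common conditioning variables. We show that the closure of the tangent set is a cone defined by a rank inequality. The model is locally overidentified if and only if $a=0<b$ with positive probability. It has a specification test with local power if and only if it is locally overidentified or $a<b$ at an atom of the conditioning variables. Given a bounded selection bridge, the average effect is regular if and only if $a=0$ almost surely. If the model also maintains the selection bridge, the long-term effect is regular if and only if $\min(a,b)=0$ almost surely, and we derive its efficiency bound.

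## 1 Introduction

Researchers who adjust for a hidden confounder through proxies tend to collect many of them, and machine learning makes it easy to use them all. The first stage of such an analysis estimates a bridge function, which solves a conditional moment equation. A regularized learner returns one solution whether or not there are others. There usually are others when the proxies are richer than the confounder (Kallus et al., 2021). This paper determines what nonuniqueness does to local overidentification, specification tests and efficiency bounds.

Chen and Santos (2018) call a distribution locally overidentified when the scores allowed by the model do not span all directions. When these scores form a linear space, they show that this is equivalent both to local testability and to the availability of efficiency gains. Chen and Xie (2025), hereafter CX, apply the theory to the negative control model of Miao et al. (2018) and the long-term model of Imbens et al. (2025). Write $K$ for the operator in the bridge equation. Theorems 2 and 4 of CX state that these models are locally just identified if and only if $K^*$ is injective. Their Theorems 3 and 5 give efficient influence functions without requiring $K$ to be bijective.

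None of the four statements assumes that $K$ is injective. The proofs, however, linearize around a single bridge function, following Ai and Chen (2012) and Theorem 4.1 of Chen and Santos (2018). When there are many bridge functions, each contributes its own linear space of scores, and the model contains all of them. We compute the closure of this union for null spaces of any dimension, with discrete or continuous data.

The answer depends on $a=\dim\ker K$ and $b=\dim\ker K^*$, computed at each value of the variables $C$ that enter both the bridge function and the conditioning set. The table gives the results when $a$ and $b$ are constant. The last two columns assume a bounded selection bridge at the true distribution, and the last one concerns the long-term design.

| Null spaces | Locally overidentified | Scores restricted | Test with local power | Effect regular | Regular if both bridges are maintained |
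|---|---|---|---|---|---|
| $a=b=0$ | no | no | no | yes | yes |
| $a=0<b$ | yes | yes | yes | yes | yes |
| $0<a<b$ | no | yes | iff $C$ has an atom | no | no |
| $0<b\le a$ | no | no | no | no | no |
| $b=0<a$ | no | no | no | no | yes |

The first two rows agree with CX. In the third and fourth, their criterion gives the wrong answer. In the last three, the variance formula of their Theorem 5 is finite although their model has no regular estimator. We also correct the observational equivalence lemma that links the long-term structural model to its moment equation.

Nonunique solutions have been studied from other angles. Severini and Tripathi (2012) derive bounds for linear functionals of an unidentified instrumental regression, and Santos (2012) develops tests under partial identification. Bennett et al. (2022), Zhang et al. (2023) and Shen et al. (2026) study inference on functionals without uniqueness. Asymptotic normality at a fixed distribution is compatible with our results, which concern local perturbations. The efficiency results of Cui et al. (2024), Imbens et al. (2025), Hung and Chen (2026) and Kawato (2026) impose surjectivity or uniqueness conditions. Smucler et al. (2025) study limits to uniformly valid inference on solutions of integral equations.

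Several of our ideas have older sources. In linear instrumental variable models, overidentification is classically a rank restriction (Anderson and Rubin, 1949; Cragg and Donald, 1993), and our local experiment is a nonparametric relative of that in Staiger and Stock (1997). The impossibility results are in the spirit of Bahadur and Savage (1956), Dufour (1997) and Hirano and Porter (2012). The random sign mixture is a standard device (Ingster and Suslina, 2003). The role of continuous conditioning variables parallels Shah and Peters (2020). That completeness can be restored by a small perturbation is the insight of Canay et al. (2013).

Section 2 reviews the concepts, and Section 3 introduces the two causal models. Sections 4 and 5 treat local identification and efficiency. Section 6 gives examples, and Section 7 concludes. All proofs are in the Appendix.

## 2 Review: Tangent sets, tests and regular parameters

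**Tangent set and tangent space.** Let $P$ be the law of one observation $W$, and let $L_0^2(P)$ be the space of square-integrable functions with mean zero. A path $\theta\mapsto P_\theta$, $\theta\in[0,\bar\theta)$, with $P_0=P$ has score $g\in L_0^2(P)$ if
$$\int\Big(\theta^{-1}\big(\sqrt{dP_\theta}-\sqrt{dP}\big)-\tfrac12 g\sqrt{dP}\Big)^2\to0\quad\text{as }\theta\downarrow0.$$
The *tangent set* of a model consists of the scores of its admissible paths, which we specify in Section 3. The *tangent space* $\bar{\mathscr T}(P)$ is its closed linear span. As in CX, $P$ is *locally just identified* if $\bar{\mathscr T}(P)=L_0^2(P)$, and *locally overidentified* otherwise.

**Specification tests.** Let $P_{n,g}$ be the law of $n$ independent draws from $P_{1/\sqrt n}$, for a path with score $g$. Fix $\alpha\in(0,1)$. A sequence of tests $\varphi_n$ has *local level* $\alpha$ if $\limsup_n\int\varphi_n\,dP_{n,g}\le\alpha$ along every admissible path. A direction $g\in L_0^2(P)$ is *detectable* if some such sequence has $\limsup_n\int\varphi_n\,dP_{n,g}>\alpha$. The tests may depend on $P$.

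**Regular parameters and estimators.** Let $\mu_\theta$ be the value of a parameter along a path. The parameter is *regular* if some $\psi\in L_0^2(P)$ satisfies $d\mu_\theta/d\theta|_{\theta=0}=\mathbb E[\psi g]$ along all admissible paths. These influence functions $\psi$ form a translate of $\bar{\mathscr T}(P)^\perp$. The one with the least variance is efficient, and its variance is the efficiency bound. An estimator is regular if $\sqrt n(\hat\mu_n-\mu_{1/\sqrt n})$ has the same tight limit law along all admissible paths.

**A two-dimensional demonstration.** Suppose a tangent set is the union of the two coordinate axes of a plane. It spans the plane, so there is local just-identification. Yet a point far from both axes is easy to distinguish from the model, and a derivative that is linear on each of several lines need not be linear on their span. The span alone therefore settles neither testability nor regularity.

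## 3 Negative control and long-term causal inference models

All variables take values in standard Borel spaces, $Y$ is real, and $D\in\{0,1\}$. Put $\sigma_d=2d-1$.

**Negative controls.** We observe $(Y,D,V,Z,X)$. The structural assumptions are:

1. $Y=Y(D)$, the exposure $Z$ does not affect $Y(d)$, and neither $D$ nor $Z$ affects $V$.
2. For a latent $U$, $(Y(d),V)\perp(D,Z)\mid U,X$.
3. $\mathbb E[f(U,D,X)\mid Z,D,X]=0$ implies $f=0$ almost surely.
4. Some $h$ satisfies $\mathbb E[Y-h(V,D,X)\mid Z,D,X]=0$.

We also maintain $0<\mathbb P(D=1\mid U,X)<1$. Let $\mathbf P_{\rm NC}$ be the induced set of observable laws. The average treatment effect equals
$$\mu(P,h)=\mathbb E[h(V,1,X)-h(V,0,X)].$$

**Long-term effects.** We observe $(Y\mathbf 1\{G=O\},S,D,G)$, where $S=(S_1,S_2,S_3)$ and $G\in\{E,O\}$ marks the experimental or observational sample. All four values of $(G,D)$ have positive probability, and $\kappa_d=\mathbb P(G=E,D=d)$. The structural assumptions are:

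1. $(Y(d),S(d))\perp D\mid U,G=O$.
2. $(Y(d),S(d),U)\perp D\mid G=E$.
3. $(S(d),U)\perp G$.
4. $(Y(d),S_3(d))\perp S_1(d)\mid S_2(d),U,G=O$.
5. $\mathbb E[f(U,S_2,D)\mid S_1,S_2,D,G=O]=0$ implies $f=0$ almost surely given $G=O$.
6. Some $h$ satisfies $\mathbb E[Y-h(S_3,S_2,D)\mid U,S_2,D,G=O]=0$.

As in Imbens et al. (2025), we maintain $0<\mathbb P(D=1\mid U,G=O)<1$. Let $\mathbf P_{\rm LT}$ be the induced model. By their Theorem 1, the average long-term effect in the observational population equals
$$\mu(P,h)=\sum_d\sigma_d\,\mathbb E[h(S_3,S_2,D)\mid G=E,D=d]$$
for every solution $h$ of equation (1) below.

**A common notation.** In the negative control design, put $R=1$ and $C=(D,X)$. In the long-term design, put $R=\mathbf 1\{G=O\}$, $V=S_3$, $Z=S_1$ and $C=(S_2,D)$. Let $\bar P$ and $\bar{\mathbb E}$ denote probability and expectation given $R=1$. A *bridge function* solves
$$\bar{\mathbb E}[Y-h(V,C)\mid Z,C]=0\tag{1}$$
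and has $\|h\|_P<\infty$. Here $\|h\|_P^2$ is $\mathbb E[h(V,0,X)^2+h(V,1,X)^2]$ in the first design and $\mathbb E[h(V,C)^2]$ in the second. The *bridge model* $\mathbf P_{\rm B}$ consists of the laws that have a bridge function. It is the model in which CX make their calculations.

An *admissible path* is a path in the model together with bridge functions $h_\theta$ of $P_\theta$ such that
$$\limsup_{\theta\downarrow0}\big(\mathbb E_\theta[RY^2]+\|h_\theta\|_{P_\theta}^2\big)<\infty.\tag{2}$$
We set $\mu_\theta=\mu(P_\theta,h_\theta)$. The map $\theta\mapsto h_\theta$ need not be differentiable, or even continuous. Lemma 2 below shows that the second moment of $h_\theta$ in (2) cannot be replaced by a lower one.

Lemma 2 of CX asserts that $\mathbf P_{\rm LT}=\mathbf P_{\rm B}$. This cannot hold. Equation (1) does not involve the experimental sample, whereas assumptions 2 and 3 imply the Manski (1990) inequality
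$$\mathbb P(S\in\cdot\,,D=d\mid G=O)\le\mathbb P(S\in\cdot\mid G=E,D=d),\qquad d=0,1.\tag{3}$$
The following statement takes its place.

**Lemma 1.** *Suppose that the sample space of $Z$ is uncountable. Let $Q$ have a bridge function $h$ and $\mathbb E_Q[RY^2]<\infty$. In the long-term design, let $Q$ satisfy (3). Then there are laws $Q_\delta$ in $\mathbf P_{\rm NC}$, respectively $\mathbf P_{\rm LT}$, with bridge function $h$ and causal effect $\mu(Q_\delta,h)=\mu(Q,h)$, that converge to $Q$ in total variation as $\delta\downarrow0$. The two moments in (2) also converge.*

From now on, "the model" is $\mathbf P_{\rm B}$ with arbitrary sample spaces, or $\mathbf P_{\rm NC}$ or $\mathbf P_{\rm LT}$ with an uncountable sample space for $Z$. Theorems 1–3 hold for each of them.

Define $Kh=\bar{\mathbb E}[h\mid Z,C]$ and $K^*f=\bar{\mathbb E}[f\mid V,C]$ between the spaces $L^2(V,C)$ and $L^2(Z,C)$ of $\bar P$. We fix a law $P$ in the model and impose the following conditions on it alone.

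**Assumption 1.** For some $\epsilon>0$:

(i) *Overlap.* In the negative control design, $\mathbb P(D=d\mid V,X)\ge\epsilon$ for both $d$. In the long-term design, $\mathbb P(G=O\mid S,D)\ge\epsilon$, and (3) holds with its right side multiplied by $1-\epsilon$.

(ii) *Outcome noise.* Some bridge function $h_0$ has $\bar{\mathbb E}[(Y-h_0)^2\mid Z,C]$ bounded, and
$$\bar{\mathbb E}\big[\,|Y-\bar{\mathbb E}[Y\mid V,Z,C]|\ \big|\ Z,C\big]\ge\epsilon.$$

(iii) *Full support.* Under $\bar P$ and given $C$, the law of $(V,Z)$ is equivalent to the product of its marginals.

(iv) *Null spaces.* Bounded functions are dense in $\ker K$ and in $\ker K^*$.

Condition (i) holds whenever the treatment probability given the confounders is bounded away from zero and one. Under it, our operators have the same null spaces as those of CX. Section 6 verifies (iv) for discrete and Gaussian proxies. We impose no closed range, smoothness or source condition.

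## 4 Local identification and testability

Fixing $C=c$ gives an operator $K_c$ from $L^2(V\mid C=c)$ to $L^2(Z\mid C=c)$. Let
$$a(c)=\dim\ker K_c,\qquad b(c)=\dim\ker K_c^*,$$
with values in $\{0,1,\dots,\infty\}$. Then $K$ is injective if and only if $a(C)=0$ almost surely, and likewise for $K^*$ and $b$.

Choose orthonormal bases $\eta_j(\cdot,c)$ of $\ker K_c$ and $\zeta_i(\cdot,c)$ of $\ker K_c^*$ that are measurable in $c$ and bounded for each $c$. The Appendix constructs them. Put $\xi_0=Y-h_0$ and $\xi_j=\eta_j$ for $j\ge1$. To each $g\in L_0^2(P)$ attach the matrix
$$M_g(c)=\big(\bar{\mathbb E}[g\,\zeta_i\,\xi_j\mid C=c]\big)_{i,j},$$
which has $b(c)$ rows and $a(c)+1$ columns. The results rest on the condition
$$\operatorname{rank}M_g(c)\le a(c),\tag{4}$$
which is void when $a(c)=\infty$.

**Theorem 1.** *Let Assumption 1 hold.*

*(a) The closure of the tangent set is*
$$\mathscr D=\{g\in L_0^2(P):\ (4)\text{ holds for }\bar P\text{-almost every }c\}.$$

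*(b) The orthogonal complement of the tangent space is*
$$\bar{\mathscr T}(P)^\perp=\{R\,\zeta\,(Y-h_0):\ \zeta\in\ker K^*,\ \zeta=0\text{ on }\{a(C)>0\}\}.$$
*Hence $P$ is locally just identified if and only if $\bar P(a(C)=0<b(C))=0$.*

*(c) The tangent set is dense in $L_0^2(P)$ if and only if $a(C)\ge b(C)$ almost surely. Its closure is a linear space if and only if $\bar P(0<a(C)<b(C))=0$.*

For injective $K$, part (b) gives the criterion in Theorems 2 and 4 of CX. In general, a single dimension of nonuniqueness at $c$ removes every linear restriction at $c$, even if $b(c)=\infty$. This failure of their criterion is not caused by (2), since admitting more paths can only enlarge the tangent space. Part (c) is a nonparametric order condition: for finitely supported proxies, $b-a$ is the number of values of $Z$ minus the number of values of $V$.

When $0<a<b$, the set $\mathscr D$ is a symmetric cone that is not convex. The equivalence between local overidentification and testability is then unavailable. The next theorem determines exactly which directions can be detected.

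**Theorem 2.** *Let Assumption 1 hold. Let $\mathcal C_0$ be the union of $\{c:a(c)=0\}$ and the set of atoms of $C$ under $\bar P$. A direction $g\in L_0^2(P)$ is undetectable if and only if (4) holds for almost every $c\in\mathcal C_0$.*

*Consequently, a test with nontrivial local power exists if and only if $\bar P(a(C)=0<b(C))>0$ or $a(c)<b(c)$ at some atom $c$.*

A locally just identified model can thus be locally testable. Conversely, if $C$ has no atoms and $0<a<b$, the model restricts the scores, but no test can exploit the restriction at the root-$n$ scale.

These results bear on Hausman tests, such as the one in the application of CX. Suppose that $a(C)>0$ almost surely and that the difference of two estimators is asymptotically linear with influence function $\phi\ne0$. By Theorem 1(b), some admissible path has $\mathbb E[\phi g]\neq0$. Rescaling $\theta$ brings the limiting rejection probability arbitrarily close to one, although the model is correct along the path.

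Finally, the moment condition on the bridge functions is sharp.

**Lemma 2.** *Let Assumption 1 hold, and suppose that the sample space of $V$ contains two points of probability zero. Replace the second moment of $h_\theta$ in (2) by the $p$-th moment, for any $0<p<2$. Then every bounded $g\in L_0^2(P)$ is a score in $\mathbf P_{\rm B}$, whatever $K$ is.*

## 5 Semiparametric efficiency

A *selection bridge* is a function $q\in L^2(Z,C)$ such that $\mathbb E[Rq\,t]=\mu(P,t)$ for all bounded $t(V,C)$. At $P$, overlap extends this identity to all $t\in L^2(V,C)$.

**Assumption 2.** $P$ has a bounded selection bridge $q_0$.

Then $\mu(P,h)=\mathbb E[Rq_0Y]$ takes the same value $\mu$ at every bridge function. The bridge functions are $h_0+\ker K$, and the selection bridges are $q_0+\ker K^*$.

Let $m_h$ be the influence function of $\mu(\cdot,h)$ for fixed $h$. In the two designs it is, respectively,
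$$m_h=h(V,1,X)-h(V,0,X)-\mu(P,h),\qquad m_h=(1-R)\frac{\sigma_D}{\kappa_D}\big(h-\mathbb E[h\mid G=E,D]\big).$$
Define
$$\psi_{h,q}=m_h+Rq\,(Y-h),\qquad \mathcal B(h)=\inf_q\mathbb E[\psi_{h,q}^2],$$
where the infimum is over selection bridges. In the long-term design the two summands of $\psi_{h,q}$ belong to different samples. Their second moments at the best $q$ are the two terms of the bound in Theorem 5 of CX, so that bound is $\mathcal B(h)$.

**Theorem 3.** *Under Assumptions 1 and 2, $\mu$ is regular if and only if $K$ is injective.*

*(a) If $K$ is injective, the influence functions are exactly the $\psi_{h_0,q}$, and the efficiency bound is $\mathcal B(h_0)$.*

*(b) Otherwise, for every sequence of estimators and every $A<\infty$,*
$$\inf_{\text{admissible paths}}\ \liminf_{n\to\infty}P_{n,g}\big(\sqrt n\,|\hat\mu_n-\mu_{1/\sqrt n}|\le A\big)=0.\tag{5}$$
*In particular, no regular estimator exists.*

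The formula in part (a) is due to Ai and Chen (2012) and CX. Theorem 3 adds that it holds in the structural models and along all paths satisfying (2), and that injectivity of $K$ is necessary.

In $\mathbf P_{\rm B}$, part (b) reflects a loss of identification near $P$. In the structural models the effect is identified at every law, but identification can be arbitrarily weak. One may hope to repair this by maintaining the selection bridge, which CX leave out of their analysis. Define the *two-bridge model* of the long-term design by admitting only those admissible paths in $\mathbf P_{\rm B}$ that have uniformly bounded selection bridges $q_\theta$. The effect is identified along each such path.

**Theorem 4.** *Under Assumptions 1 and 2, the long-term effect is regular in the two-bridge model if and only if $\min\{a(C),b(C)\}=0$ almost surely.*

*(a) In that case the influence functions are exactly the $\psi_{h,q}$, with $h$ and $q$ ranging over all bridge functions and selection bridges. The efficiency bound is*
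$$\min_{h,q}\mathbb E[\psi_{h,q}^2]=\min_h\mathcal B(h).$$

*(b) Otherwise, (5) holds in the two-bridge model.*

When $b=0<a$, the choice among bridge functions therefore matters for efficiency, although $K^*$ is injective. When both null spaces are nontrivial, the second bridge does not restore regularity.

## 6 Examples

### 6.1 Gaussian and discrete proxies

Suppose that, under $\bar P$ and given $C$, $(V,Z)$ is nondegenerate Gaussian with cross-covariance of rank $r$. In canonical coordinates $V=(V',V'')$, where $V'$ has dimension $r$ and $V''$ is conditionally independent of $(V',Z)$. Gaussian completeness gives
$$\ker K=\{\eta:\bar{\mathbb E}[\eta\mid V',C]=0\}.$$
The projection onto this space preserves boundedness, and the same holds for $K^*$. This verifies Assumption 1(iv).

Here $a=0$ if $r=\dim V$ and $a=\infty$ otherwise, and similarly for $b$. If both proxies have dimension greater than $r$, then $K^*$ has an infinite-dimensional null space. Nevertheless, under the remaining assumptions the model is locally just identified, no test has local power, and no regular estimator exists.

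Next let $V$ take $k$ values, each with positive probability given $(Z,C)$, and let $K_c$ have rank $r$. Then $a=k-r$, and $b=\infty$ if $Z$ is continuous given $C$. The projection of a bounded function onto either null space is bounded for each $c$, so truncation in $C$ gives Assumption 1(iv). If $r<k$, this is the third row of the table. In the long-term design the model is then locally testable if $S_2$ is discrete, and not if $S_2$ is continuous.

### 6.2 A numerical example

In the long-term design, let $S_2$ be constant. Let $S_1$, $S_3$ and $Y$ be independent uniform signs, independent of $(G,D)$, whose four values are equally likely. Then $a=b=1$, and the formula of CX at the bridge function $h=0$ equals $8$.

Fix $x>0$. Multiply the density by $1+\theta S_1(S_3+xY)$ on $\{G=O,D=1\}$ and by $1+\theta xS_3$ on $\{G=E,D=1\}$. Along this path, $xDS_3$ is a bridge function and $4\sigma_D(1+xDS_1)$ is a selection bridge. The effect is $\theta x^2$, and the Fisher information at $\theta=0$ is $(1+2x^2)/4$. The Cramér–Rao bound of this one-dimensional submodel is therefore
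$$\frac{4x^4}{1+2x^2}.$$
It is about $17$ at $x=3$, about $199$ at $x=10$, and unbounded in $x$.

## 7 Conclusion

Without a unique bridge function, local overidentification, local testability and regular estimability have different criteria. Each can be stated exactly in terms of the two null spaces. Adding proxies on one side can create efficiency gains. Adding them on both sides can remove those gains and rule out regular estimation.

Three questions remain outside this paper. When the sample space of $Z$ is countable, our theorems describe the bridge model only. The tests in Theorem 2 use the null spaces at $P$, which a feasible test would have to estimate. We also do not give conditions under which an estimator attains the bound of Theorem 4.

## Appendix A. Technical proofs

### Preliminaries

Write
$$\varepsilon_h=Y-h,\qquad \Sigma_h=\bar{\mathbb E}[\varepsilon_h^2\mid Z,C],\qquad v_{g,h}=\bar{\mathbb E}[g\varepsilon_h\mid Z,C].$$
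For a bridge function $h$, let
$$\mathscr T_h=\{g\in L_0^2(P):\mathbb E[gR\zeta\varepsilon_h]=0\text{ for all bounded }\zeta\in\ker K^*\}.$$

Put $u=Y-\bar{\mathbb E}[Y\mid V,Z,C]$ and
$$s=\frac{\operatorname{sign}u-\bar{\mathbb E}[\operatorname{sign}u\mid V,Z,C]}{\bar{\mathbb E}[\,|u|\mid Z,C]}.$$
By Assumption 1(ii), $s$ is bounded, and for every $h\in L^2(V,C)$,
$$\bar{\mathbb E}[s\mid V,Z,C]=0,\qquad\bar{\mathbb E}[s\varepsilon_h\mid Z,C]=1,\qquad\Sigma_h\ge\epsilon^2.\tag{A.1}$$

Call a bridge function *tame* if $h-h_0$ is bounded. Then $\Sigma_h$ is bounded above and below, and $g\mapsto v_{g,h}$ is continuous in $L^2$. By Assumption 1(iv), for tame $h$,
$$\mathscr T_h=\{g:v_{g,h}\perp\ker K^*\},\qquad\mathscr T_h^\perp=\{R\zeta\varepsilon_h:\zeta\in\ker K^*\}.\tag{A.2}$$

*The bases.* The projection onto $\ker K$ is the strong limit of $(I-K^*K)^m$. It therefore acts at almost every $c$ as the projection onto $\ker K_c$. Apply it to the indicators of a countable algebra that generates the Borel sets of the space of $V$. This gives countably many elements of $\ker K$ whose sections span a dense subspace of $\ker K_c$ for almost every $c$.

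By Assumption 1(iv), each of them is an $L^2$ limit of bounded elements of $\ker K$. Along a subsequence, the sections converge for almost every $c$. Apply Gram–Schmidt at each $c$ to all these bounded elements, skipping dependent ones. This gives measurable $\eta_j$, each bounded by a finite measurable function of $c$. Set $\eta_j=0$ where $j>a(c)$. The $\zeta_i$ are built in the same way.

*Two consequences of full support.*

**(F1)** For any $\eta(V,C)$, we have $\bar{\mathbb E}[\eta^2\mid Z,C]>0$ almost surely on $\{\bar{\mathbb E}[\eta^2\mid C]>0\}$.

**(F2)** For almost every $c$, the products $\zeta_i\xi_j$ that define $M_g(c)$ have conditional mean zero and are linearly independent in $L^2(\bar P(\cdot\mid c))$.

Fact (F1) is immediate from Assumption 1(iii). The means in (F2) vanish because $\bar{\mathbb E}[\xi_j\mid Z,C]=0$. Suppose a finite combination $\sum x_{ij}\zeta_i\xi_j$ vanishes. Multiplying by $s$ and conditioning on $Z$ gives $\sum_i x_{i0}\zeta_i=0$, so every $x_{i0}$ is zero. The remaining sum vanishes under the product of the marginals, under which the $\zeta_i\eta_j$ are orthonormal. Hence all coefficients are zero.

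### Proof of Lemma 1

We first represent $Q$ exactly, ignoring overlap and completeness.

In the negative control design, draw $(Y^\circ,J,V,Z^\circ,X)$ from $Q$, with $J$ in the role of the treatment. Put
$$U=(J,Z^\circ,X),\qquad Y(J)=Y^\circ,\qquad Y(1-J)=h(V,1-J,X),$$
and take $D=J$ and $Z=Z^\circ$. By (1), $\mathbb E[Y(d)-h(V,d,X)\mid U]=0$ for both $d$.

In the long-term design, draw $J$ with $\mathbb P(J=d)=p_d=Q(D=d\mid G=O)$. Given $J$, draw the two arms independently. If $d=J$, draw $(S(d),Y(d))$ from $Q(\cdot\mid G=O,D=d)$. If $d\ne J$, draw $S(d)$ from
$$\big\{Q(S\in\cdot\mid G=E,D=d)-Q(S\in\cdot\,,D=d\mid G=O)\big\}\big/p_{1-d},$$
which is a probability measure by (3), and put $Y(d)=h(S_3(d),S_2(d),d)$. Let
$$U=(J,S_1(0),S_2(0),S_1(1),S_2(1)).$$
Draw $G$ and the experimental treatment independently of these variables, with their probabilities under $Q$. Put $D=J$ when $G=O$. The observable law is $Q$, and (1) gives $\mathbb E[Y(d)-h(S_3(d),S_2(d),d)\mid U]=0$ for both $d$.

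An uncountable standard Borel space contains uncountably many disjoint uncountable Borel sets. Choose one such set $N$ of values of $Z$ with $Q(Z\in N)=0$, and a Borel injection $\iota$ from the space of $U$ into $N$. Keep $U$ fixed and toss two independent coins with success probability $\delta$.

- If the first succeeds and $R=1$, switch the treatment to $1-J$.
- If the second succeeds, replace $Z$, or both $S_1(d)$, by $\iota(U)$.

The first coin gives overlap. The proxy $Z$ and the observational treatment depend only on $U$ and the coins, so all conditional independence assumptions hold. The latent bridge equations are unchanged, and they imply (1). On $\{Z\in N\}$, the proxy reveals $U$. This event has probability $\delta$ given $(U,C,R)$, which gives completeness.

The observation changes with probability at most $2\delta$, and the moments in (2) change by $O(\delta)$. The laws that enter $\mu(\cdot,h)$ do not change. By the latent bridge equations, the causal effect is $\mu(Q,h)$. ∎

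### Two auxiliary lemmas

**Lemma A.1.** *Take an admissible path with score $g$. Every sequence $\theta\downarrow0$ has a subsequence and an associated bridge function $h$ of $P$ with $g\in\mathscr T_h$. Under Assumption 2, $(\mu_\theta-\mu)/\theta\to\mathbb E[g\psi_{h,q_0}]$ along this subsequence.*

*Proof.* Suppose $F_\theta$ is bounded in both $L^2(P)$ and $L^2(P_\theta)$, and converges weakly to $F$ in $L^2(P)$. We claim that
$$\mathbb E_\theta F_\theta=\mathbb EF_\theta+\theta\,\mathbb E[gF]+o(\theta).\tag{A.3}$$
Let $\varrho_\theta=\sqrt{dP_\theta}-\sqrt{dP}$. By the definition of the score and Cauchy–Schwarz,
$$\frac{\mathbb E_\theta F_\theta-\mathbb EF_\theta}{\theta}=\int F_\theta\big(\sqrt{dP_\theta}+\sqrt{dP}\big)\frac{\varrho_\theta}{\theta}=\mathbb E[gF_\theta]+\frac12\int F_\theta\varrho_\theta\,g\sqrt{dP}+o(1).$$
In the last integral, the part where $|g|\le L$ is $O(L\theta)$. The rest is at most a constant times $\|g\mathbf 1\{|g|>L\}\|$. Letting $\theta\downarrow0$ and then $L\to\infty$ proves (A.3).

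The function $h_\theta$ need not lie in $L^2(P)$, so we truncate it. For any events $A_\theta$,
$$\Big|\sqrt{P_\theta(A_\theta)}-\sqrt{P(A_\theta)}\Big|\le\tfrac\theta2\|g\mathbf 1_{A_\theta}\|+o(\theta).\tag{A.4}$$
Let $B_\theta$ be the set of $(v,c)$ where the density of $P_\theta(R=1,(V,C)\in\cdot)$ is less than one quarter of the corresponding density under $P$. Apply (A.4) to $A_\theta=\{R=1,(V,C)\in B_\theta\}$. Its left side is at least $\sqrt{P(A_\theta)}/2$. This gives first $P(A_\theta)\to0$, and then $P(A_\theta)=o(\theta^2)$.

By overlap, the event $(V,C)\in B_\theta$ also has $P$-probability $o(\theta^2)$. So do the events $(V,d,X)\in B_\theta$ in the negative control design. By (A.4), the same holds under $P_\theta$.

Put $\tilde h_\theta=h_\theta\mathbf 1_{B_\theta^c}$. By (2) and Cauchy–Schwarz, replacing $h_\theta$ with $\tilde h_\theta$ changes each $P_\theta$-expectation below by $o(\theta)$. Also, $\tilde h_\theta$ is bounded in $L^2(\bar P)$, and hence in $\|\cdot\|_P$. Pass to a subsequence along which it converges weakly to some $h$. For bounded $f(Z,C)$, equation (1) under $P_\theta$ and (A.3) give
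$$0=\mathbb E[Rf(Y-\tilde h_\theta)]+\theta\,\mathbb E[gRf\varepsilon_h]+o(\theta).\tag{A.5}$$
Letting $\theta\downarrow0$ shows that $h$ is a bridge function. If $f\in\ker K^*$, the first term equals $\mathbb E[Rf(h_0-\tilde h_\theta)]=0$. Hence $g\in\mathscr T_h$.

If $f=q_0$, the first term of (A.5) is $\mu-\mu(P,\tilde h_\theta)$. Applying (A.3) to the expectations and cell probabilities that define $\mu(\cdot,\tilde h_\theta)$ gives
$$\mu_\theta=\mu(P,\tilde h_\theta)+\theta\,\mathbb E[gm_h]+o(\theta).$$
Adding (A.5) completes the proof. ∎

**Lemma A.2.** *For every tame $h$, the space $\mathscr T_h$ lies in the closure of the tangent set.*

*Proof.* For bounded $g\in L_0^2(P)$ and bounded $r(V,C)$, define
$$\frac{dP_\theta}{dP}=1+\theta g+\tau_\theta Rs,\qquad\tau_\theta=\theta(Kr-v_{g,h})+\theta^2\bar{\mathbb E}[gr\mid Z,C].\tag{A.6}$$
All terms are bounded, so this is a probability density for small $\theta$. By (A.1),
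$$\bar{\mathbb E}\big[(1+\theta g+\tau_\theta s)(\varepsilon_h-\theta r)\mid Z,C\big]=0.$$
Thus $h+\theta r$ is a bridge function of $P_\theta$. The path is admissible in $\mathbf P_{\rm B}$ and has score $g+Rs(Kr-v_{g,h})$.

The density in (A.6) tends to one uniformly. By Assumption 1(i), $P_\theta$ therefore satisfies (3) for small $\theta$ in the long-term design. For the structural models, use Lemma 1 to replace each $P_\theta$, $\theta>0$, by a structural law within total variation distance $\theta^4$ whose moments in (2) differ by at most one. This preserves the score, the bridge function and $\mu_\theta$.

Now let $g\in\mathscr T_h$. By (A.2), $v_{g,h}$ is in the closure of the range of $K$. Choose bounded, centered $g_m\to g$ and bounded $r_m$ with $Kr_m\to v_{g,h}$. The scores of the corresponding paths converge to $g$. ∎

### Proof of Theorem 1

**Part (a), first inclusion.** By Lemma A.1, every score $g$ lies in some $\mathscr T_h$. Multiplying $\zeta_i$ by indicators of sets of values of $C$ on which it is bounded gives
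$$\bar{\mathbb E}[g\zeta_i\varepsilon_h\mid C]=0\quad\text{for all }i.\tag{A.7}$$
Where $a(c)<\infty$, we can write $\varepsilon_h=\xi_0+\sum_{j\ge1}x_j(c)\xi_j$. The columns of $M_g(c)$ are then dependent, which is (4).

The set $\mathscr D$ is closed. Indeed, if $g_m\to g$, then along a subsequence all entries of $M_{g_m}(c)$ converge for almost every $c$. Vanishing minors vanish in the limit.

**Part (a), second inclusion.** Let $g\in\mathscr D$. It suffices to find $g'$ arbitrarily close to $g$ in $L^2(P)$ and a function $h$ such that:

- the sections of $h-h_0$ lie in $\ker K_c$ and are bounded by a finite function of $c$;
- the pair $(g',h)$ satisfies (A.7).

Given such a pair, reset $h=h_0$ and $Rg'=0$ wherever that finite function exceeds a large constant, and then center $g'$. This changes $g'$ arbitrarily little and makes $h$ tame. By (A.2), $g'\in\mathscr T_h$, so Lemma A.2 applies.

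We keep $g'=g$ on $\{R=0\}$. On $\{R=1\}$ we treat three sets of values of $C$ separately, and the squared distances below are taken under $\bar P$ on the set in question. Where $a(c)<\infty$, choose a nonzero vector $x(c)$ with $M_g(c)x(c)=0$. A measurable choice comes from the first column that lies in the span of its predecessors. Put $\eta=\sum_{j\ge1}x_j\eta_j$.

*Case 1: $a<\infty$ and $x_0\ne0$.* Take $h=h_0-\eta/x_0$ and $g'=g$.

*Case 2: $a<\infty$ and $x_0=0$.* Take $h=h_0-L\eta$ and $g'=g-\varepsilon_hv_{g,h_0}/\Sigma_h$. Then $v_{g',h}=L\,\bar{\mathbb E}[g\eta\mid Z,C]$, so (A.7) follows from $M_gx=0$. The squared distance from $g$ is $\bar{\mathbb E}[v_{g,h_0}^2/\Sigma_h]$. By (F1), $\Sigma_h\to\infty$ almost surely as $L\to\infty$. Since $\Sigma_h\ge\epsilon^2$, the distance tends to zero by dominated convergence.

*Case 3: $a=\infty$.* Here $g$ is unrestricted, so after approximation and scaling we may assume $|g|\le1$. We look for a null function that is almost uncorrelated with $g$ given $(Z,C)$.

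Let $\Pi$ be the law that has the same $(V,C)$ and $(Z,C)$ marginals as $\bar P$ and makes $V$ and $Z$ independent given $C$. Let $p>0$ be the density of the law of $(V,Z,C)$ under $\bar P$ with respect to $\Pi$. Fix $\delta>0$, and for $t>0$ define
$$F=\{(v,c):\bar P(p(v,Z,c)<t\mid C=c)\le\delta\},\qquad H=\{(V,C)\in F,\ p\le1/t\}.$$
Since $0<p<\infty$ almost surely under $\Pi$, we can choose $t$ with $\bar P(H^c)\le\delta^2$.

The function $\bar{\mathbb E}[g\mid V,Z,C]\,p\,\mathbf 1_H$ is bounded and vanishes off $F$. It can therefore be written as
$$\sum_{l=1}^m f_l(Z,C)\,k_l(V,C)+e,\qquad\mathbb E_\Pi[e^2]\le t\delta^2,$$
with bounded factors, and with $k_l$ and $e$ vanishing off $F$. Choose $\eta=\sum_{j=1}^{m+1}x_j(C)\eta_j$, where $x(C)$ is a measurable unit vector such that $\bar{\mathbb E}[\eta k_l\mid C]=0$ for all $l$.

Put $N=\bar{\mathbb E}[\eta^2\mid Z,C]$, which is positive by (F1), and $N_F=\bar{\mathbb E}[\eta^2\mathbf 1_F\mid C]$. Splitting the expectation over $H^c$ and $H$ gives
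$$|\bar{\mathbb E}[g\eta\mid Z,C]|\le\big\{\bar P(H^c\mid Z,C)\,N\big\}^{1/2}+\big\{\mathbb E_\Pi[e^2\mid Z,C]\,N_F\big\}^{1/2}.$$
Moreover,
$$N\ge t\big(N_F-\mathbb E_\Pi[\eta^2\mathbf 1_F\mathbf 1\{p<t\}\mid Z,C]\big),$$
and the subtracted term has mean at most $\delta N_F$ given $C$. By Markov's inequality, outside an event of probability at most $4\delta$,
$$N\ge tN_F/2,\qquad\bar P(H^c\mid Z,C)\le\delta,\qquad\mathbb E_\Pi[e^2\mid Z,C]\le t\delta.$$
These inequalities imply $\bar{\mathbb E}[g\eta\mid Z,C]^2\le6\delta N$.

Take $h=h_0-L\eta$ and $g'=g-\varepsilon_hv_{g,h}/\Sigma_h$. Then $v_{g',h}=0$, so (A.7) holds. The squared distance from $g$ is $\bar{\mathbb E}[v_{g,h}^2/\Sigma_h]$. Its integrand is at most one and tends to $\bar{\mathbb E}[g\eta\mid Z,C]^2/N$ as $L\to\infty$. The limit of the squared distance is therefore at most $10\delta$. This proves (a).

**Part (b).** Where $a(c)=0$, condition (4) says that $M_g(c)=0$. Hence the displayed functions are orthogonal to $\mathscr D$.

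For the converse, let $\eta$ be $\eta_1$ times a positive function of $C$ that makes it bounded. Suppose $\phi$ is orthogonal to both $\mathscr T_{h_0}$ and $\mathscr T_{h_0+\eta}$. By (A.2),
$$\phi=R\zeta\xi_0=R\zeta'(\xi_0-\eta)$$
for some $\zeta,\zeta'\in\ker K^*$. Multiplying by $s$ and conditioning on $(Z,C)$ gives $\zeta=\zeta'$. Thus $\zeta\eta=0$, and (F1) gives $\zeta=0$ on $\{a>0\}$.

The displayed space is nonzero exactly when $\bar P(a=0<b)>0$, in which case it contains $R\mathbf 1\{a=0\}\zeta_1\xi_0\neq0$. The argument also shows that
$$\mathscr T_{h_0}+\mathscr T_{h_0+\eta}\text{ is dense in }\bar{\mathscr T}(P).\tag{A.8}$$

**Part (c).** Where $b\le a$, condition (4) holds automatically. Suppose instead that $a=k<b$ on a set $I$ of positive probability. By (F2), the products $\zeta_i\xi_j$ with $1\le i\le k+1$ and $0\le j\le k$ have a nonsingular conditional Gram matrix on $I$. Some combination $g$ of them, with coefficients depending on $C$, therefore makes the first $k+1$ rows of $M_g$ equal to the identity. Multiply $g$ by $R\mathbf 1\{C\in I\}$ and by a positive function of $C$ that makes it square integrable. Then $g\in L_0^2(P)\setminus\mathscr D$, which proves the first claim.

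If $k>0$, this $g$ lies in $\bar{\mathscr T}(P)$ by part (b), so $\mathscr D$ is not linear. If $\bar P(0<a<b)=0$, then (4) binds only where $a=0$, and there it is linear. ∎

### Proof of Theorem 2

Let $\mathbb G_nf=n^{-1/2}\sum_if(W_i)$. By Lemma 25.14 of van der Vaart (1998), under $P^n$,
$$\log\frac{dP_{n,g}}{dP^n}=\mathbb G_ng-\tfrac12\|g\|^2+o_P(1).$$
Let $N_g$ be the Gaussian shift law with density $\exp(\mathbb Gg-\|g\|^2/2)$, where $\mathbb G$ is an isonormal process on $L_0^2(P)$. For finitely many paths, the likelihood ratios converge jointly in distribution to these densities. The limits have mean one, so the ratios are uniformly integrable and the singular parts vanish. Hence total variation distances between finite mixtures of the $P_{n,g}$ converge to the distances between the corresponding mixtures of the $N_g$.

The distance between $N_g$ and $N_{g'}$ is at most $\|g-g'\|$. By Theorem 1(a), $g$ is therefore undetectable whenever $N_g$ is a total variation limit of finite mixtures of laws $N_{g'}$ with $g'\in\mathscr D$.

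**Sufficiency.** Suppose (4) holds on $\mathcal C_0$. Then $g\in\bar{\mathscr T}(P)$ by Theorem 1(b). By (A.8), there are $g_1,g_2\in\mathscr D$ with $(g_1+g_2)/2$ arbitrarily close to $g$. Let $\chi=R\mathbf 1\{C\notin\mathcal C_0\}$. Let $\tilde g$ be the centered version of $(1-\chi)g+\chi(g_1+g_2)/2$, and put
$$\Delta=\tfrac12\chi\big(g_1-g_2-\bar{\mathbb E}[g_1-g_2\mid C]\big).$$

The law of $C$ has no atoms outside $\mathcal C_0$. We can therefore split the complement of $\mathcal C_0$ into sets $I_1,\dots,I_m$ such that the functions $\Delta_j=\Delta\mathbf 1\{C\in I_j\}$ have equal norms. For $\omega\in\{-1,1\}^m$, let
$$g_\omega=\tilde g+\sum_j\omega_j\Delta_j.$$
By (F2), adding a function of $C$ does not change $M_g$. Thus $M_{g_\omega}(c)$ equals $M_g(c)$ on $\mathcal C_0$, and equals $M_{g_1}(c)$ or $M_{g_2}(c)$ elsewhere. So $g_\omega\in\mathscr D$.

The $\Delta_j$ are orthogonal. The chi-square divergence of the uniform mixture of the $N_{g_\omega}$ from $N_{\tilde g}$ is therefore
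$$4^{-m}\sum_{\omega,\omega'}\exp\Big(\sum_j\omega_j\omega_j'\|\Delta_j\|^2\Big)-1=\cosh\big(\|\Delta\|^2/m\big)^m-1,$$
which tends to zero as $m\to\infty$. Since $\tilde g$ is arbitrarily close to $g$, the direction $g$ is undetectable.

**Necessity.** Suppose (4) fails with positive probability on $\{a=0\}$. Then some $\phi\in\bar{\mathscr T}(P)^\perp$ has $\mathbb E[\phi g]>0$. By Le Cam's third lemma, the one-sided test based on $\mathbb G_n\phi$ has local level $\alpha$ and detects $g$.

Suppose instead that (4) fails at an atom $c$, and let $k=a(c)<\infty$. Choose $k+1$ rows of $M_g(c)$ that form a nonsingular matrix. Let $\Phi$ be the array of the corresponding functions $R\mathbf 1\{C=c\}\zeta_i\xi_j$. By (F2), it has mean zero and a nonsingular covariance $\Omega$. Under $P_{n,g'}$, the statistic $\mathbb G_n\Phi$ converges in law to $N(\mathbb E[g'\Phi],\Omega)$.

For an admissible path, $\mathbb E[g'\Phi]$ is a singular matrix. The singular matrices form a closed set, at some distance $\rho>0$ from $\mathbb E[g\Phi]$ in the norm defined by $\Omega^{-1}$. Reject when the squared distance from $\mathbb G_n\Phi$ to $\mathbb E[g\Phi]$ is below the $\alpha$ quantile of the chi-square law with $(k+1)^2$ degrees of freedom and noncentrality $\rho^2$. These laws are strictly stochastically increasing in the noncentrality. The test therefore has local level $\alpha$ and limiting power above $\alpha$ at $g$.

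The final assertion of the theorem follows from the construction in the proof of Theorem 1(c). ∎

### Proof of Lemma 2

We may assume $1<p<2$. Let $v_+$ and $v_-$ be the two points of probability zero. Start from the law with density $1+\theta g$, and let $u_\theta$ be its conditional mean of $Y-h_0$ given $(Z,C,R=1)$. Then $|u_\theta|\le L\theta$ for some $L>0$ and all small $\theta$.

Put $\delta=\theta^{p/(p-1)}=o(\theta^2)$. When $R=1$, independently with probability $\delta$ replace $(Y,V)$ by $(0,v_\pm)$. Draw the sign with conditional mean $(1-\delta)u_\theta/(L\theta)$ given $(Z,C)$. Define $h_\theta(v_\pm,c)=\pm L\theta/\delta$, and $h_\theta=h_0$ elsewhere.

Equation (1) then holds exactly. The score is still $g$ because $\delta=o(\theta^2)$. The two points contribute at most $2\delta(L\theta/\delta)^p=2L^p$ to the $p$-th moment. ∎

### Proof of Theorem 3

**Part (a).** The only bridge function is $h_0$. By Lemma A.1, $\psi_{h_0,q_0}$ is an influence function. Adding the space in Theorem 1(b) gives exactly the functions $\psi_{h_0,q}$.

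**Part (b).** Choose a bounded nonzero $\eta\in\ker K$ that vanishes outside one treatment arm $D=d$. Let $H=\{D\ne d\}$ in the negative control design, and $H=\{G=E,D=d\}$ in the long-term design. Given $R=1$ and $D=d$, the function $\eta$ has mean zero and is not constant. By Assumption 1(i), $m_\eta$ is not constant on $H$. Thus
$$g=\mathbf 1_H\big(m_\eta-\mathbb E[m_\eta\mid H]\big)$$
is bounded and nonzero, and $\mathbb E[gm_\eta]=\|g\|^2$.

Take the path (A.6) with this $g$, $h=h_0$ and $r=0$. It does not change the law on $\{R=1,D=d\}$, so $h_0+x\eta$ is a bridge function of $P_\theta$ for every $x$. The term $\tau_\theta Rs$ does not affect the law of $(R,V,Z,C)$, and $\mu(P,\eta)=\mathbb E[Rq_0\eta]=0$. Hence
$$\mu(P_\theta,h_0+x\eta)=\mu(P_\theta,h_0)+x\theta\|g\|^2+o(\theta).$$

Take $J$ values of $x$ that are more than $2A/\|g\|^2$ apart. They give $J$ admissible paths with the same score and different derivatives, so $\mu$ is not regular. In $\mathbf P_{\rm B}$ the paths have identical observable laws. In the structural models, make the replacement described in Lemma A.2 separately for each $x$. The sample laws then differ by $O(1/n)$ in total variation.

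For large $n$, the $J$ events in (5) are disjoint, so their probabilities sum to at most $1+o(1)$. One of the paths therefore has lower limit at most $1/J$. Let $J\to\infty$. ∎

### Proof of Theorem 4

Rescale a selection bridge to $w=\sigma_D\kappa_Dq$, and put $\rho_w=Rw-(1-R)$. The defining equation becomes
$$\mathbb E[\rho_w\mid V,C]=0.$$
Let $w_0$ correspond to $q_0$. For $\eta\in\ker K$, the equation gives $\mathbb E[\eta\mid G=E,D]=0$. By (3), the function $s'=(1-R)/\mathbb P(R=0\mid V,C)$ is bounded.

Take a tame $h$ and a bounded rescaled selection bridge $w$. Take also bounded $g\in L_0^2(P)$, $r(V,C)$ and $f(Z,C)$. With $\tau_\theta$ as in (A.6), define
$$dP_\theta\propto(1+\theta g+\tau_\theta Rs+\tau_\theta's')\,dP,\qquad\tau'_\theta=\theta\,\mathbb E[g\rho_w+Rf\mid V,C]+\theta^2\,\mathbb E[gRf\mid V,C].\tag{A.9}$$
The new term vanishes when $R=1$, so $h+\theta r$ is still a bridge function. By (A.1) and $\mathbb E[s'\rho_{w+\theta f}\mid V,C]=-1$, the function $w+\theta f$ is a rescaled selection bridge of $P_\theta$. The path thus lies in the two-bridge model. Its score is the centered version of
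$$g+Rs(Kr-v_{g,h})+s'\,\mathbb E[g\rho_w+Rf\mid V,C].\tag{A.10}$$

**Part (a).** Here $\zeta\eta=0$ for all $\zeta\in\ker K^*$ and $\eta\in\ker K$. Let
$$\mathscr N=\{R\zeta\xi_0+\rho_{w_0}\eta:\ \zeta\in\ker K^*,\ \eta\in\ker K\}.$$
The two summands are supported on disjoint sets of values of $C$. Their norms are equivalent to $\|\zeta\|$ and $\|\eta\|$, so $\mathscr N$ is closed. We show that it is the orthogonal complement of the tangent space.

Let $g$ be a score. It is orthogonal to the first summand by Theorem 1(b). Along a subsequence, the rescaled selection bridges $w_\theta$ converge weakly to some $w$. Passing to the limit in their equations shows that $w$ is a rescaled selection bridge of $P$.

For bounded $\eta\in\ker K$, the function $\rho_{w_\theta}\eta$ has mean zero under both $P_\theta$ and $P$. Hence (A.3) gives $\mathbb E[g\rho_w\eta]=0$. Since $w-w_0\in\ker K^*$, we have $\rho_w\eta=\rho_{w_0}\eta$. By Assumption 1(iv), $g\perp\mathscr N$.

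Conversely, let $g\in L_0^2(P)$ be orthogonal to $\mathscr N$. Then $v_{g,h_0}$ is in the closure of the range of $K$. The orthogonal complement of the range of $f\mapsto\mathbb E[Rf\mid V,C]$ is $\ker K$, so $\mathbb E[g\rho_{w_0}\mid V,C]$ is in the closure of that range. Choose bounded $g_m$, $r_m$ and $f_m$, with $g_m$ centered, such that
$$g_m\to g,\qquad Kr_m\to v_{g,h_0},\qquad\mathbb E[Rf_m\mid V,C]\to-\mathbb E[g\rho_{w_0}\mid V,C].$$
The scores (A.10) with $h=h_0$ and $w=w_0$ converge to $g$.

Finally,
$$\psi_{h_0+\eta,\,q_0+\zeta}=\psi_{h_0,q_0}+R\zeta\xi_0-\rho_{w_0}\,\sigma_D\eta/\kappa_D.$$
The functions $\psi_{h,q}$ therefore form exactly the set $\psi_{h_0,q_0}+\mathscr N$. All subsequential limits in Lemma A.1 equal $\mathbb E[g\psi_{h_0,q_0}]$. So $\mu$ is regular, and these are its influence functions. The minimum is attained because $\mathscr N$ is closed.

**Part (b).** By (F1), there are bounded $\eta\in\ker K$ and $\zeta\in\ker K^*$, both vanishing outside one arm $D=d$, with $\mathbb E[R\zeta^2\eta^2]>0$. For $x\ge1$, use (A.9) with
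$$h=h_0+x\eta,\qquad w=w_0+x\zeta,\qquad g=x^{-3/2}R\zeta\eta,\qquad r=f=0.$$
By (A.10), the score $g_x$ of this path has norm $O(x^{-1/2})$.

The bridge function is constant along the path, and $m_h$ vanishes when $R=1$. The derivative of $\mu_\theta$ is therefore
$$\mathbb E[g_xm_h]=x^{-3/2}\frac{\sigma_d}{\kappa_d}\,\mathbb E\big[R\zeta\eta\,w\,(h-\mathbb E[h\mid G=E,D=d])\big]=x^{1/2}\frac{\sigma_d}{\kappa_d}\mathbb E[R\zeta^2\eta^2]+O(x^{-1/2}).$$
As $x\to\infty$, the scores tend to zero and the derivatives diverge. Hence $\mu$ is not regular.

Choose $J$ of these paths with scores of norm at most $1/J$ and derivatives more than $2A$ apart. The events in (5) are eventually disjoint. By the first part of the proof of Theorem 2, each sample law has limiting total variation distance at most $1/J$ from $P^n$. One of the lower limits is therefore at most $2/J$. Let $J\to\infty$. ∎

## References

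Ai, C. and X. Chen (2012). The semiparametric efficiency bound for models of sequential moment restrictions containing unknown functions. *Journal of Econometrics* 170.

Anderson, T. W. and H. Rubin (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. *Annals of Mathematical Statistics* 20.

Bahadur, R. R. and L. J. Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics* 27.

Bennett, A., N. Kallus, X. Mao, W. Newey, V. Syrgkanis and M. Uehara (2022). Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291.

Canay, I. A., A. Santos and A. M. Shaikh (2013). On the testability of identification in some nonparametric models with endogeneity. *Econometrica* 81.

Chen, X. and A. Santos (2018). Overidentification in regular models. *Econometrica* 86.

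Chen, X. and H. Xie (2025). On local overidentification and efficiency gains in modern causal inference and data combination. arXiv:2510.16683, revised March 2026.

Cragg, J. G. and S. G. Donald (1993). Testing identifiability and specification in instrumental variable models. *Econometric Theory* 9.

Cui, Y., H. Pu, X. Shi, W. Miao and E. Tchetgen Tchetgen (2024). Semiparametric proximal causal inference. *Journal of the American Statistical Association* 119.

Dufour, J.-M. (1997). Some impossibility theorems in econometrics with applications to structural and dynamic models. *Econometrica* 65.

Hirano, K. and J. R. Porter (2012). Impossibility results for nondifferentiable functionals. *Econometrica* 80.

Hung, T.-C. and Y.-C. Chen (2026). The proximal surrogate index: Long-term treatment effects under unobserved confounding. arXiv:2601.17712.

Imbens, G., N. Kallus, X. Mao and Y. Wang (2025). Long-term causal inference under persistent confounding via data combination. *Journal of the Royal Statistical Society, Series B* 87.

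Ingster, Y. I. and I. A. Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kallus, N., X. Mao, M. Uehara and Z. Zhang (2021). Causal inference under unmeasured confounding with negative controls: A minimax learning approach. arXiv:2103.14029.

Kawato, K. (2026). What should an experiment measure? Combining a short-term experiment with confounded observational data to identify long-term treatment effects. arXiv:2611.30599.

Manski, C. F. (1990). Nonparametric bounds on treatment effects. *American Economic Review* 80.

Miao, W., Z. Geng and E. Tchetgen Tchetgen (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105.

Santos, A. (2012). Inference in nonparametric instrumental variables with partial identification. *Econometrica* 80.

Severini, T. A. and G. Tripathi (2012). Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. *Journal of Econometrics* 170.

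Shah, R. D. and J. Peters (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics* 48.

Shen, Z., N. Kallus, D. Meunier, H. Zenati, A. Gretton and A. Bibaut (2026). Nonparametric instrumental variable analysis without structural equations: Debiased inference on functionals of inverse problems with no solutions. arXiv:2604.24660.

Smucler, E., J. M. Robins and A. Rotnitzky (2025). On the asymptotic validity of confidence sets for linear functionals of solutions to integral equations. Preprint.

Staiger, D. and J. H. Stock (1997). Instrumental variables regression with weak instruments. *Econometrica* 65.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Zhang, J., W. Li, W. Miao and E. Tchetgen Tchetgen (2023). Proximal causal inference without uniqueness assumptions. *Statistics & Probability Letters* 198.
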